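# THE GROUP TESTING LP RELAXATION IS OPTIMAL FOR SPARSITY EXPONENTS DOWN TO 0.45

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Malioutov and Malyutov proposed a linear programming (LP) relaxation for non-adaptive group testing, and showed that it finds K faulty items among N from O(K log N) noiseless tests. For K = N^θ, the best published constant is inherited from the definite defectives algorithm. It is optimal for θ ≥ 1/2, and gives about 2.08 K ln(N/K) tests for smaller θ. We construct a random design of constant column weight on which the same LP, with no added constraints and no rounding, is exact with high probability using (1+ε) max{1.70 K ln(N/K), K ln K/ln²2} noiseless tests, whenever K → ∞. For 0.45 ≤ θ < 1 this matches the lower bound that holds for all designs and all decoders. For θ ≤ 0.4 it closes about 60% of the gap to that bound.

***Index Terms***— group testing, LP relaxation, sharp threshold, peeling

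## 1. INTRODUCTION

A laboratory looking for a few infected samples can save work by mixing samples and testing the mixtures. This idea goes back to Dorfman [1], and is now used in biology, communications and data storage [2]. We consider its noiseless non-adaptive form: all pools are fixed in advance, and each test reports whether its pool contains a faulty item.

The natural decoder looks for the smallest set of items that explains the outcomes, which is a set cover problem. Guided by compressed sensing, Malioutov and Malyutov [3] relaxed it to a linear program. They proved that the relaxation is exact on disjunct matrices, and deduced that O(K log N) random tests suffice. They left tight bounds on the number of tests as a question for future work.

The strongest published guarantee comes from a comparison. Aldridge [4] showed that the LP succeeds whenever the much simpler definite defectives (DD) algorithm does. Together with [5, 6], this determines the number of tests that the LP needs on the best design when K = N^θ and θ ≥ 1/2. For θ < 1/2, the survey [2] leaves open whether the LP can be shown to attain a higher rate than DD.

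In this paper we determine this number for all 0.45 ≤ θ < 1. For smaller θ we raise the guaranteed rate from 0.693 to 0.85 bits per test. The decoder is exactly that of [3], and the gain comes from a design built for it. Section 2 fixes notation and reviews known bounds. Section 3 gives the theorem, the design and the proof. The rate constant is evaluated in Section 4.

## 2. NON-ADAPTIVE GROUP TESTING

Let $S\subset\{1,\dots,N\}$ be the set of *faulty* items, and call the others *normal*. A design is an $M\times N$ binary matrix $A$, with $A_{ij}=1$ when item $j$ is in test $i$. A test is *positive* if it contains a faulty item, and *negative* otherwise. It is *private* to $j\in S$ if $j$ is its only faulty item. We write $\nu=\ln 2$, and "w.h.p." means with probability tending to 1.

### 2.1. Bounds on the number of tests

Let $K=\lceil N^\theta\rceil$ with $0<\theta<1$ fixed, and let $S$ be a uniformly random $K$-set. The *rate* of a scheme is $K\log_2(N/K)/M$. It is convenient to define

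$$M_r=\max\Big\{\frac{K\log_2(N/K)}{r},\ \frac{K\ln K}{\ln^2 2}\Big\}.\tag{1}$$

Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6, Theorem 1.1] proved that, for every $\varepsilon>0$, on any design with at most $(1-\varepsilon)M_1$ tests, the success probability of any decoder tends to 0.

### 2.2. Existing decoders

**Definite defectives.** DD [7] discards the items in negative tests. It then declares an item faulty if it is the only one left in some test. It succeeds w.h.p. with $(1+\varepsilon)M_{\ln 2}$ tests on the near-constant column weight design [5].

**LP decoders.** The guarantee in [3, Lemma 1] assumes that $A$ is $K$-disjunct, so that negative tests remove every normal item. The comparison in [4] gives the bound $(1+\varepsilon)M_{\ln 2}$. Related programs are analyzed directly in [8], with larger constants.

**Spatial coupling.** The algorithm SPIV of [6] attains $(1+\varepsilon)M_1$ in polynomial time. It is a different decoder, written for its own design. Our subject is how far the generic LP can go.

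### 2.3. Parallels with coding theory

We borrow several devices. Concatenated designs go back to Kautz and Singleton [9], and tree-structured designs appear in [10, 11]. Arranging classes of items along a band, so that they can be resolved in order, is the spatial coupling idea used in [6]. Our peeling recursion is an and-or tree calculation in the manner of [12]. Feldman and Stein [13] showed for channel coding that a suitably structured code lets LP decoding reach capacity. Here the peeling and the ordering appear only in the proof, and the LP is told nothing about them.

## 3. EXACT RECOVERY BY LP RELAXATION

The relaxation of [3] is

$$\min\sum_j x_j\quad\text{subject to}\quad 0\le \mathbf x\le 1,\qquad \begin{cases}(A\mathbf x)_i\ge 1,& i\text{ positive},\\ (A\mathbf x)_i=0,& i\text{ negative}.\end{cases}\tag{2}$$

We call it *exact* if the indicator of $S$ is its unique optimal solution.

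To define our rate, for $\lambda\ge0$ let

$$\rho_0(\lambda)=1,\qquad \rho_{i+1}(\lambda)=\big(1-\tfrac12e^{-\lambda\rho_i(\lambda)}\big)^4.\tag{3}$$

This sequence decreases to a limit $\rho(\lambda)$. Let $\bar\rho$ be the average of $\rho$ over $[0,4\nu]$, and let $H=\mathbb E\ln(1+Z)$ with $Z\sim\mathrm{Bin}(32,1/16)$. Put

$$I_1=-\ln\big(1-(15/16)^{33}\big),\qquad I_2=\ln 33-\bar\rho H,\qquad R=\frac{I_1+I_2}{4}.\tag{4}$$

Section 4 shows that $H<1$ and $R>0.852$. In particular $1/(R\ln2)<1.70$.

**Theorem 1** *Fix $\varepsilon>0$, and let $K=K(N)\le N$ tend to infinity. For large $N$ there is a random design of constant column weight, with at most $(1+\varepsilon)M_R$ tests, such that for every fixed set of at most $K$ faulty items the noiseless LP (2) is exact w.h.p.*

**Corollary 1** *Let $K=\lceil N^\theta\rceil$ with $0.45\le\theta<1$, and let $S$ be a uniformly random $K$-set. The least number of tests for which some design makes (2) exact w.h.p. is $(1+o(1))K\ln K/\ln^22$. No other decoder achieves a smaller constant.*

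*Proof.* We have $M_R\sim M_1\sim K\ln K/\ln^22$ when $\theta\ge\nu/(R+\nu)$, and $\nu/(R+\nu)<0.449$. Theorem 1 and averaging over the design give the upper bound. The lower bound is the one quoted in Section 2.1. ⋄

The rest of this section proves Theorem 1. Until the last step we take $|S|=K$. A *competitor* is a feasible point of (2) with $\sum_jx_j\le K$. For a competitor, write $u_j=1-x_j$ for $j\in S$ and $v_j=x_j$ for $j\notin S$. We regard $v$ as a mass distribution on items, and write $\|\cdot\|$ for total mass. Then $v$ vanishes on every item in a negative test, and

$$\|v\|\le\|u\|,\qquad (Av)_i\ge u_j\ \text{ if test $i$ is private to $j$}.\tag{5}$$

We must show that $u=0$.

The design consists of independent rounds, and in each round an item follows a random path down a forest. By (5), most of the mass removed from a faulty item must go to items with the same root. We will show that most of this mass must then follow the faulty item all the way to its leaf. Very few normal items share a leaf with a faulty item in most rounds, and those few cannot cover the private tests.

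### 3.1. The design

**Parameters.** Let $\eta=\min\{\varepsilon/20,1/100\}$. By monotone convergence and the continuity of each $\rho_D$, we can fix integers $D$ and $b$ with

$$\frac1b\sum_{p=1}^b\rho_D(4\nu p/b)\le\bar\rho+\eta.\tag{6}$$

Let $n=\lceil b/\eta\rceil$ and $T=\lceil1/\eta\rceil$. Let $w$ be a large constant, to be chosen last, and set

$$m=wb,\qquad k=\lceil(1+\eta)K/n\rceil,\qquad\kappa=\lceil bk/\nu\rceil+1,$$

$$Q_1=\lfloor e^{(I_1-\eta)m}\rfloor,\qquad Q_2=\lfloor e^{(I_2-4\eta)m}\rfloor.$$

For large $w$ we have

$$(1-1/\kappa)^{bk}\ge\tfrac12,\qquad Q_1Q_2\ge e^{4m(R-2\eta)}\ge2^{4m}.\tag{7}$$

Let $d$ be the least integer such that

$$\Delta:=4mTd\ \ge\ (1+10\eta)\max\{\ln(N/K)/R,\ \log_2K\}.\tag{8}$$

Thus $d=\Theta(\ln N)$.

Each item independently receives a uniformly random *class* in $\{1,\dots,n\}$. W.h.p. every class has at most $k$ faulty items, and we condition on such an assignment throughout. There are $d$ independent *rounds*, each built as follows.

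**Tests.** A round has $nwk$ *header tests* and $T$ *stages*.

- A stage consists of $w$ sheets.
- A sheet consists of *groups* numbered $1,\dots,n+b-1$.
- A group consists of four rows of $\kappa$ tests.

Class $c$ *meets* the groups $c,\dots,c+b-1$ of every sheet, and so meets $m$ groups per stage. An *atom* of a group is a choice of one test from each of its four rows. A *menu* is a list of 33 independent uniform atoms, distinguished by their positions in the list.

**Forest.** Each class has $wk$ roots, and each root has its own header test. Below a root there are two levels for every stage $s=1,\dots,T$.

- Each root (if $s=1$), or each choice node of stage $s-1$, has $Q_1$ children. These are the *menu nodes* of stage $s$. A menu node carries a menu for each of the $m$ groups that its class meets in stage $s$.
- Each menu node has $Q_2$ children, the *choice nodes* of stage $s$. A choice node picks one atom uniformly from each menu of its parent.

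**Columns.** Each item selects a uniformly random leaf of its class. It joins the header test of its root, and the tests of all atoms picked by the choice nodes on its path. All random choices above are independent.

Every item lies in $d$ header tests and $\Delta$ other tests. The number of tests is

$$d\big[nwk+4Tw(n+b-1)\kappa\big]\le(1+\eta)(1+2\eta)(1+o(1))\,\Delta K/\nu,$$

which is at most $(1+\varepsilon)M_R$ for large $N$.

### 3.2. An inequality for one round

Fix a round. An atom is *live* if all four of its tests are positive. A *decoy* of a faulty item in a group is a live atom in its menu other than the one it picked.

For a group $g$ met by class $c$, let $P$ be the set of faulty items that have class at least $c$ and meet $g$. Put $L_0=\emptyset$. Let $L_{i+1}$ consist of those $j\in P$ that have a *witness*: a private test in $g$ that lies in no decoy of any member of $P\setminus L_i$. A faulty item of class $c$ is *locked* in $g$ if it belongs to $L_D$.

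Fix $\beta\in(0,1/2)$ with $h(\beta)+\beta\ln33\le\eta$, where $h$ is the binary entropy in nats.

**Definition 1** *A faulty item $j$ is* clean *in a round if the following hold.*

*(C1) No other faulty item has the same root.*

*(C2) In every stage, each sibling of the menu node of $j$ has a menu with no live atom.*

*(C3) In every stage, each sibling of the choice node of $j$ that picks only live atoms differs from $j$ in at least $\beta m$ groups where $j$ is locked.*

*A normal item* matches *in a round if its leaf is the leaf of some faulty item.*

**Lemma 1** *Let $C=(1+4^{D+1}/\beta)^{nT}$. In every round, every competitor satisfies*

$$\sum_{j\notin S,\ j\text{ does not match}}v_j\ \le\ C\sum_{j\in S,\ j\text{ not clean}}u_j.$$

It will be essential that $C$ does not depend on $w$.

*Proof.* The *followers* of a clean item $j$ are the normal items with the same root, and $j$ is their *leader*. Items that are not clean have no followers. The header test of a clean item is private to it. By (5) we can therefore choose a vector $a$ with $0\le a\le v$, supported on followers, that gives mass exactly $u_j$ to the followers of each clean $j$. Write $\ell=\|v-a\|$. Since $\|v\|\le\|u\|$, initially

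$$\ell\le\sum_{j\in S,\ j\text{ not clean}}u_j.$$

We process the pairs $(s,c)$ of a stage and a class in lexicographic order. At step $(s,c)$ we set $a$ to zero on every follower of class $c$ whose choice node in stage $s$ differs from its leader's. After all $nT$ steps, $a$ is supported on matching items. So it suffices to show that each step removes mass at most $4^{D+1}\ell/\beta$, where $\ell$ is the value just before that step.

Consider the situation just before step $(s,c)$. An item in the support of $a$ shares its leader's choice node of stage $s-1$, or its root if $s=1$. All its atoms are live, because it has positive mass. By (C2) it therefore shares its leader's menu node of stage $s$. If its class is below $c$, it shares the choice node of stage $s$ too. The followers of any $j$ have $a$-mass at most $u_j$.

Fix a group $g$ of stage $s$ met by class $c$. Say that a follower *deviates* if its atom in $g$ differs from its leader's. Let $f(j)$ be the $a$-mass of the deviating followers of $j$, and let $f_i=\sum_{j\in L_i}f(j)$.

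Take $j\in L_{i+1}$ and a witness of $j$. Consider an item in the support of $a$ that lies in this test.

- If it does not deviate, its leader lies in the test, and so its leader is $j$. Such items have total $a$-mass at most $u_j-f(j)$.
- If it deviates, its leader belongs to $P$ and its atom is a decoy of that leader. By the definition of a witness, the leader belongs to $L_i$.

By (5), the witness carries $v$-mass at least $u_j$. It therefore carries mass at least $f(j)$ from $v-a$ and from the mass counted in $f_i$. Different members of $L_{i+1}$ have different witnesses, and an item lies in at most four tests of $g$. Summing over $j$ gives

$$f_{i+1}\le4(f_i+\ell).$$

Since $f_0=0$, we obtain $f_D\le4^{D+1}\ell$.

By (C3), each item whose mass is removed at this step deviates in at least $\beta m$ groups where its leader is locked. Summing the bound on $f_D$ over the $m$ groups shows that the removed mass is at most $4^{D+1}\ell/\beta$. ⋄

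### 3.3. Most faulty items are clean

**Lemma 2** *For every $\zeta>0$ and all $w\ge w_0(\eta,\zeta)$, the following holds for all sufficiently large $K$. In any given round, any given faulty item is clean with probability at least $1-\zeta$.*

*Proof.* Here $o(1)$ refers to $K\to\infty$ with $w$ fixed, and constants in $O(\cdot)$ depend only on $\eta$. Let $j$ be faulty, of class $c$. Condition (C1) fails with probability at most $1/w$, and we condition on its holding. No faulty item then uses a sibling of a menu node or choice node of $j$. The random data of these siblings are thus independent of the test outcomes and of the locks. As $T$ does not depend on $w$, it suffices to treat one stage.

*Condition (C2).* Given the paths and the picked positions, the positive tests of a row are the values of at most $bk$ independent uniform draws. By (7) and the bounded differences inequality, they form a fraction at most $1/2+o(1)$ of the row, w.h.p. A fresh atom is then live with probability at most $1/16+o(1)$. So a sibling menu node has a live atom in all $m$ menus with probability at most $e^{-I_1m}+o(1)$. By a union bound, (C2) fails with probability at most $e^{-\eta m}+o(1)$.

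*Condition (C3).* In each of the $m$ groups $g$, define the *admissible* atoms in the menu of $j$ as follows. If $j$ is locked, only its own atom is admissible. Otherwise all live atoms are admissible. Let $e^{-Y_g}$ be the fraction of the menu that is admissible, so that $0\le Y_g\le\ln33$. We claim that

$$\Pr\Big[\sum_gY_g<(I_2-2\eta)m\Big]=O(1/w)\qquad\text{for large }K.\tag{9}$$

A sibling that violates (C3) picks inadmissible atoms in fewer than $\beta m$ groups. Outside the event in (9), this has conditional probability at most

$$\binom m{\lfloor\beta m\rfloor}33^{\beta m}e^{-\sum_gY_g}\le e^{-(I_2-3\eta)m}.$$

A union bound over the siblings gives $e^{-\eta m}$. It remains to prove (9).

*An idealized group.* Suppose first that all faulty items have independent menus and picks, and that exactly $k$ faulty items from each of $b$ classes meet $g$. Let $p$ of these classes be at least $c$, and put $\lambda=4\nu p/b$.

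We determine $Y_g$ by exploring outwards from the menu of $j$. For each visited test, reveal the atoms through it in the menus of faulty items. Then visit the tests in the menus of their owners, and continue to depth $D+1$. The expected number of visited tests is $O(1)$. Hence with probability $1-o(1)$ the exploration contains no cycle, and its branches are asymptotically independent.

On a newly visited test, the number of further picked atoms converges to $\mathrm{Poisson}(\nu)$. The number of further unpicked atoms belonging to members of $P$ converges to an independent $\mathrm{Poisson}(32\nu p/b)$.

In the limit, a test in the atom picked by a member of $P$ is therefore private with probability $1/2$. An unpicked atom through this test is live when its other three tests are positive, which has probability $1/8$. So the test lies in $\mathrm{Poisson}(\lambda)$ decoys of members of $P$. Whether the owner of such a decoy lies in $L_i$ is decided by a separate branch, starting from the atom that the owner picked.

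By induction on $i$, a member of $P$ lies outside $L_i$ with limiting probability $\rho_i(\lambda)$. Indeed, each of its four tests is independently a witness for $L_{i+1}$ with probability $\frac12e^{-\lambda\rho_i(\lambda)}$, which is recursion (3).

The number of decoys of $j$ itself converges to $\mathrm{Bin}(32,1/16)$, independently of whether $j$ is locked. Hence

$$\mathbb EY_g\to\ln33-\rho_D(4\nu p/b)\,H.\tag{10}$$

*Comparison with the design.* Call a faulty item *crowded* if it shares its root with another faulty item. Give every crowded item fresh independent menus and picks, and let $Y'_g$ be the resulting value of $Y_g$.

Run the exploration using only the uncrowded items. We have $Y_g=Y'_g$ unless some visited test lies in an old or new menu of a crowded item. Given the paths, these menus are independent of the exploration, and each contains a given test with probability at most $33/\kappa$. The expected number of crowded items that meet $g$ is $O(k/w)$. Therefore $\mathbb E|Y_g-Y'_g|=O(1/w)$.

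Next add fictitious faulty items with independent menus and picks, until every group is idealized. At the ends of a sheet we use fictitious classes outside $\{1,\dots,n\}$. Adding faulty items can only destroy private tests and create decoys. By induction on $i$, it cannot bring an existing item into $L_i$. So the new values satisfy $Y''_g\le Y'_g$.

The $Y''_g$ are independent and bounded, and each $p\in\{1,\dots,b\}$ occurs for $w$ of the groups. By (6), (10) and $H<1$, their sum has mean at least $(I_2-\eta)m$ for large $K$. Now (9) follows from Chebyshev's inequality for $\sum_gY''_g$ and Markov's inequality for $\sum_g|Y_g-Y'_g|$. ⋄

### 3.4. Combining the rounds

Set

$$\gamma=\frac{\eta}{\ln(1/\eta)},\qquad\zeta=\frac{\eta\gamma}{8C},$$

and fix $w\ge1/\eta$ large enough for (7) and Lemma 2. From now on, implied constants may depend on $w$.

Call a faulty item *bad* if it fails to be clean in more than $2\zeta d$ rounds. Call a normal item a *suspect* if it matches in more than $(1-\eta)d$ rounds.

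**Lemma 3** *There is a constant $t$ such that w.h.p.:*

*(a) every faulty item has at least $\gamma\Delta$ private non-header tests;*

*(b) every normal item shares tests with bad items in fewer than $t$ rounds;*

*(c) every faulty item shares tests with suspects in fewer than $t$ rounds.*

*Proof.* (a) Fix $j\in S$ and a round. Let $J$ be the number of stages that $j$ enters from a node shared with another faulty item. These are the first $J$ stages. By (7),

$$\Pr[J=s]\le(Q_1Q_2)^{-(s-1)}\le2^{-4m(s-1)}\qquad(s\ge1),$$

and the last bound is trivially valid for $s=0$ as well.

Condition on all paths and picked positions. In the remaining $T-J$ stages, the tests of $j$ are independent of those of the other faulty items. By (7), each is private with probability at least $1/2$. These events are independent, since they concern different rows. Hence the number $X$ of private non-header tests of $j$ in this round satisfies

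$$\mathbb E\,\eta^X\le\sum_{s=0}^T2^{-4m(s-1)}\Big(\frac{1+\eta}2\Big)^{4m(T-s)}\le(T+1)2^{-4m(T-1)}(1+\eta)^{4mT}\le e^{-4mT(\nu-3\eta)}.$$

The rounds are independent. So $j$ has fewer than $\gamma\Delta$ such tests in total with probability at most

$$\eta^{-\gamma\Delta}e^{-(\nu-3\eta)\Delta}=e^{-(\nu-4\eta)\Delta}.$$

This is $o(1/K)$ by (8), which proves (a).

(b), (c) We first count bad items and suspects. By Lemma 2 and Hoeffding's inequality, a faulty item is bad with probability at most $e^{-2\zeta^2d}$.

Given the forests and the paths of the faulty items, a normal item matches independently in each round, with probability at most $(Q_1Q_2)^{-T}$. By (7) and (8), the probability that it matches in at least $(1-2\eta)d$ rounds is at most

$$2^de^{-(1-2\eta)(R-2\eta)\Delta}\le e^{-(R-5\eta)\Delta}\le\frac KN\,e^{-\eta\Delta}.\tag{11}$$

Choose a constant $\delta>0$ such that $e^{-2\zeta^2d}$ and $e^{-\eta\Delta}$ are both at most $N^{-\delta}$. The expected numbers of bad items and of suspects are each at most $KN^{-\delta}$. If $K\le N^{\delta/2}$, then w.h.p. there are none, and we are done. Assume $K>N^{\delta/2}$.

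Each tree has bounded size, so a given non-header test occurs in its menus with probability $O(1/K)$. A round has $O(K)$ independent trees. Hence a test occurs in more than $\ln N$ trees with probability $N^{-\omega(1)}$, and w.h.p. no test does. By Markov's inequality, w.h.p. there are also at most $KN^{-\delta/2}$ bad items.

Condition on forests and faulty paths with these two properties. The paths of normal items remain independent, across items and across rounds. A given normal item shares a test with a given faulty item in a given round with probability at most $p_0=O(\ln N/K)$.

For (b), a normal item shares a test with some bad item in a given round with probability at most $KN^{-\delta/2}p_0\le N^{-\delta/3}$. This happens in $t$ or more rounds with probability at most $d^tN^{-\delta t/3}$.

For (c), fix $j\in S$ and a set of $r$ rounds, where $1\le r\le t$. For large $N$, a suspect matches in at least $(1-2\eta)d$ of the other rounds. By (11), the expected number of suspects that share a test with $j$ in all $r$ rounds is at most

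$$Kp_0^{\,r}N^{-\delta}\le N^{-\delta r/3}.$$

If $j$ shares tests with suspects in $t$ rounds, assign each of these rounds to one responsible suspect. This partitions the $t$ rounds, and different parts concern different, independent items. A union bound over the rounds, the partition and the items gives probability at most $d^tt^tN^{-\delta t/3}$.

With $t=\lceil9/\delta\rceil$, both bounds are at most $N^{-2}$ for large $N$. A union bound over all items finishes the proof. ⋄

*Proof of Theorem 1.* Assume the conclusions of Lemma 3, and take any competitor. Let $V$ be the $v$-mass of the normal items that are not suspects.

By (a) and (c), for large $N$ every faulty item has at least $\gamma\Delta-4mTt\ge\gamma\Delta/2$ private non-header tests that contain no suspect. We sum (5) over these tests. Every item lies in $\Delta$ non-header tests, so

$$\|u\|\le2V/\gamma.\tag{12}$$

Summing only over the tests of bad items, and using (b), gives

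$$\sum_{j\text{ bad}}u_j\le\frac{8mTt}{\gamma\Delta}\,V=o(1)\,V.\tag{13}$$

Now average Lemma 1 over the $d$ rounds. A normal item that is not a suspect fails to match in at least $\eta d$ rounds. With (12) and (13), this yields

$$\eta V\le C\Big(2\zeta\|u\|+\sum_{j\text{ bad}}u_j\Big)\le\Big(\frac\eta2+o(1)\Big)V.$$

Hence $V=0$ for large $N$. Then $u=0$ by (12), and $v=0$ by (5). The indicator of $S$ is the only competitor, so (2) is exact.

Finally, exactness passes from $S$ to each subset $S'$. Let $\mathbf x$ be feasible for the outcomes of $S'$, with $\sum_jx_j\le|S'|$. Raising its coordinates in $S\setminus S'$ to 1 gives a competitor for $S$, which must be the indicator of $S$. So $\mathbf x=1$ on $S'$, and the bound on its sum forces $\mathbf x=0$ elsewhere. Every set of at most $K$ items lies in some fixed $K$-set, which completes the proof. ⋄

## 4. EVALUATION OF THE RATE

The limit $\rho(\lambda)$ is a fixed point of (3). With $\sigma=\lambda\rho$, the fixed point equation reads

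$$\rho=(1-\tfrac12e^{-\sigma})^4,\qquad\lambda=\sigma\,(1-\tfrac12e^{-\sigma})^{-4}.$$

The derivative of $\ln\lambda$ in $\sigma$ is $1/\sigma-4/(2e^\sigma-1)$. It is positive, because $2e^\sigma-1-4\sigma\ge3-4\ln2>0$. So these formulas parametrize the graph of $\rho$. Put $z=e^{-\sigma}/2$ and $\mathrm{Li}_2(z)=\sum_{i\ge1}z^i/i^2$. Integration by parts gives

$$\int_0^{\lambda(\sigma)}\rho\,d\lambda=\sigma-4\int_0^\sigma\frac{s\,ds}{2e^s-1}=\sigma-4\Big[\mathrm{Li}_2(\tfrac12)-\mathrm{Li}_2(z)+\sigma\ln(1-z)\Big].$$

At $\sigma=2.216$ we have $\lambda(\sigma)>2.773>4\nu$. The three terms in the bracket are $0.58224$, $-0.05528$ and $-0.12424$ to five places. The integral is therefore below $0.6052$, and $\bar\rho<0.2183$.

Direct evaluation gives $H<0.9844$, $I_1>0.1265$ and $\ln33>3.4965$. Therefore

$$R>\tfrac14\,(0.1265+3.4965-0.2183\cdot0.9844)>0.852.$$

The table compares the leading constants $M/(K\ln(N/K))$ for $K=N^\theta$, rounded to two places.

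| $\theta$ | Earlier LP bound [4, 5] | Theorem 1 | Lower bound [6] |
|---|---|---|---|
| at most 0.40 | 2.08 | 1.69 | 1.44 |
| 0.43 | 2.08 | 1.69 | 1.57 |
| 0.45 | 2.08 | 1.70 | 1.70 |
| 0.47 | 2.08 | 1.85 | 1.85 |
| 0.50 | 2.08 | 2.08 | 2.08 |

## 5. CONCLUSION

On a suitable design, the unmodified LP relaxation of [3] uses the asymptotically optimal number of noiseless tests for $0.45\le\theta<1$, and attains a rate of about 0.85 bits per test or more for smaller $\theta$. The guarantee holds with high probability for each faulty set, rather than for all sets at once. The constants in the design are large, and we make no claim about practical problem sizes or about the standard random designs. For $\theta<\nu/(R+\nu)\approx0.449$ our bound does not meet the lower bound, and we do not know whether any design lets (2) reach rate 1.
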